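# Output-Sensitive Top-k Manifold Ranking: Upper and Lower Bounds in Terms of the Relative Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold ranking (MR) retrieves images by spreading a score from the query over a weighted $k$-NN graph. Lin, Wei, and Wong gave an index-free algorithm for the exact top-$k$ set with a stated time of $O(n\log n)$, where $n$ is the number of images. This article replaces $n$ by the total degree $\mu$ of the $k$ answer nodes. Let $\alpha$ be the MR parameter, and let $\eta>0$ be the relative gap between the $k$-th and $(k+1)$-th scores. With unit-cost real arithmetic and constant-time neighbour sampling, our algorithm finds the exact top-$k$ set with probability $1-p$ in time $\tilde O(\mu/((1-\alpha)^2\eta^2))$. The hidden factors are logarithmic in $\mu$, $1/(1-\alpha)$, $1/\eta$ and $1/p$. The bound does not depend on $n$, on the edge weights, or on how small the scores are. We also prove that $\Omega(\mu\log(1/p)/((1-\alpha)^2\eta^2))$ probes are necessary on high-dimensional heat-kernel $k$-NN graphs, when $\alpha\ge0.99$, $k\ge3$, $\mu\ge2k^2$, $\eta\le1/500$, $p\le1/16$, and $n$ is at least a large constant times this bound.

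**Additional Key Words and Phrases:** Manifold ranking, top-$k$ search, local algorithms, lower bounds

## 1 INTRODUCTION

An image retrieval system maps images to feature vectors and then searches for those most similar to a query. The user sees only a few results, while the database may hold billions. It is therefore natural to ask whether the cost of a search can be tied to the results rather than to the database.

### 1.1 Manifold Ranking for Similarity Search

Manifold ranking [2, 3] joins each image to its nearest neighbours, weights the edges by a heat kernel, and lets a score spread from the query. A parameter $\alpha\in(0,1)$, usually $0.99$, controls how far it spreads. We write $\lambda=1-\alpha$.

*Definition 1 (Top-k MR Search).* Given the graph, a query node $q$ and an integer $k$, find a set $V_k$ of $k$ nodes with the largest MR scores with respect to $q$.

Let $x_1\ge x_2\ge\cdots$ be the sorted scores and $d(v)$ the number of neighbours of $v$. The *absolute gap*, the *relative gap* and the *volume of the answer* are

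$$gap_k=x_k-x_{k+1},\qquad \eta=\frac{gap_k}{x_k},\qquad \mu=\sum_{v\in V_k}d(v).$$

### 1.2 Limitations of Existing Bounds

Lin, Wei, and Wong [1] ask that an MR method be index-free, have an output bound, and be efficient. Their algorithm *MCMR+* returns $V_k$ with probability $1-1/n$. Its stated time is $O(n\log n)$, with $\alpha$, $k$ and the number of refinement iterations treated as constants.

Each earlier bound in Table 1 grows polynomially with the size of the graph or with $1/gap_k$. Heat-kernel weights make the second dependence harmful. Suppose that the query is an outlier, so that its edge weights are multiplied by a small factor $t$. As $t\to0$, all other scores shrink like $\sqrt t$ while their ratios converge. The ranking becomes stable, yet the absolute gap vanishes.

**Table 1. Bounds for Exact Top-$k$ MR Search** ($m$ is the number of edges)

| Method | Index-free? | Time |
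|---|---|---|
| *Mogul-E* [4] | No | $O(n^2)$ |
| Power iteration [2] | Yes | $O(m\lambda^{-1}\log(2/gap_k))$ |
| *MCMR*, as stated in [1] | Yes | $O(\log n/(\lambda\sqrt k\,gap_k^2))$ |
| *MCMR+* with $I$ iterations, as stated in [1] | Yes | $O(2^I n\log n)$ |
| *LevelMR+* (Theorem 3) | Yes | $\tilde O(\mu/(\lambda^2\eta^2))$ |
| Lower bound (in the range of Theorem 4) | Yes | $\Omega(\mu\log(1/p)/(\lambda^2\eta^2))$ |

### 1.3 Our Proposed Methods: *LevelMR* and *LevelMR+*

Our contributions are as follows. The upper bounds hold for arbitrary positive edge weights, in the model of Section 2.

- If $\eta>0$, then with probability $1-p$, *LevelMR+* returns the exact top-$k$ set in time
$$O\!\left(\frac{\mu}{\lambda}\Big(\frac1{\lambda\eta^2}+\ln\mu\,\ln\frac2\eta\Big)\ln\frac{\mu}{\lambda\eta p}\right),$$
without knowing $\mu$ or $\eta$ (Theorem 3). Suppose that $\alpha$ and $\eta$ are fixed, the answer nodes have degree $O(k)$, and $p=1/n$. Then the time is $O(k^2\log(2k)\log n)$, in place of $O(n\log n)$.
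- With no gap assumption, *LevelMR* estimates every score $x(v)$ within $\epsilon\max\{x(v),x_k\}$, in time $\tilde O(\mu/(\lambda^2\epsilon^2))$ (Theorem 2). All top-$k$ scores thus receive a relative guarantee, however small they are. The relative guarantee in [1] covers only scores above $1/n$.
- The joint dependence on $\mu$, $\lambda$ and $\eta$ is optimal up to logarithmic factors, for $\alpha\ge0.99$, $k\ge3$, $\mu\ge2k^2$, $\eta\le1/500$ and large $n$ (Theorem 4). In this range, the bounds match up to a constant factor if $p=1/n$ and $\ln\mu\ln(2/\eta)=O(1/(\lambda\eta^2))$.

To our knowledge, these are the first bounds for top-$k$ MR search that are independent of the graph size, the weights and the magnitude of the scores. The results are theoretical, and we report no experiments.

Section 2 gives the preliminaries and Section 3 reviews related work. Section 4 presents our sampling routine, and Section 5 builds the two algorithms on it. Section 6 proves the lower bound, and Section 7 concludes.

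## 2 PRELIMINARIES

Let $G(V,E)$ be an undirected graph with $n>k$ nodes, positive edge weights $A_{uv}$, and no isolated node. In a *heat-kernel $k$-NN graph*, two points are adjacent when one is among the $k$ nearest neighbours of the other, and then $A_{uv}=\exp(-\|u-v\|^2/2\sigma^2)$. Our algorithms need only that the component of $q$ has at least $k$ nodes, so that $x_k>0$. If there are ties, fix any choice of $V_k$.

Let $c_v=\sum_uA_{uv}$, $C=\operatorname{diag}(c_v)$ and $W=C^{-1/2}AC^{-1/2}$. The vector of MR scores is

$$x=Me_q,\qquad M=\lambda(I-\alpha W)^{-1}=\lambda\sum_{t\ge0}\alpha^tW^t.$$

At each node $v$, a *walk* stops with probability $\lambda$. Otherwise it moves to a neighbour $u$, chosen with probability $A_{vu}/c_v$. Let $\Pi(u,v)$ be the probability that a walk from $u$ stops at $v$. This is the Personalized PageRank (PPR) value. The expected number of visits of that walk to $v$ is $\Pi(u,v)/\lambda$.

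**Model.** Real arithmetic, random numbers and tables indexed by nodes have unit cost. In constant time we can read $d(v)$, $c_v$ or one entry of an adjacency list, or simulate one step of a walk. As in [1], steps are sampled from an alias table [5] stored with each adjacency list. Nothing else is precomputed.

LEMMA 1. *For all nodes $u,v$ and every vector $r\ge0$:*

(a) $M(u,v)=M(v,u)=\sqrt{c_u/c_v}\,\Pi(u,v)$, *and* $c_u\Pi(u,v)=c_v\Pi(v,u)$;

(b) $\|W\|_2\le1$, *and* $\lambda r(v)\le(Mr)(v)\le\|r\|_2\le\|r\|_1$;

(c) $x(u)M(u,v)\le x(v)$.

PROOF. The symmetric matrix $W$ equals $C^{1/2}(C^{-1}A)C^{-1/2}$, and $C^{-1}A$ is stochastic. Hence $M=C^{1/2}\Pi C^{-1/2}$, which gives (a), and $\|W\|_2\le1$. The series for $M$ shows that $\|M\|_2\le1$ and that $M\ge\lambda I$ entrywise, which gives (b).

A walk from $q$ visits $u$ with probability at least $\Pi(q,u)$. Restarting it at its first visit gives $\Pi(q,v)\ge\Pi(q,u)\Pi(u,v)$. Multiplying by $\sqrt{c_q/c_v}$ gives (c). □

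## 3 RELATED WORK

**Manifold Ranking.** *Mogul-E* [4] and spectral ranking [6] precompute matrix decompositions. The closest work is [1], which combines local pushes with weighted walks. We use its push operation but not its concentration bounds. Those bounds treat the scalar carried by a walk as at most 1, whereas one step from the centre of a star with $d$ leaves already carries $\sqrt d$.

**Top-$k$ Similarity Search.** Local push is due to Andersen, Chung, and Lang [7]. FORA [8] starts walks from the residues left by pushes, and gives relative error above a prescribed threshold. Reversibility is used for PPR estimation in [9]. TopPPR [10] and Wei, Wen, and Yang [11] use a rough sampling pass to select candidates for further work. We use all of these ideas. FLoS [12] searches locally by exploiting proximity measures that have no local maxima, a property that MR scores lack.

For *unweighted* graphs, degree-normalized PPR error $\epsilon$ can now be reached in time $\tilde O(1/(\sqrt\lambda\,\epsilon))$ [13, 14], and in time $\epsilon^{-1-o(1)}$ with idealized linear solves [15]. Tight single-pair query bounds appear in [13, 16]. By Lemma 1(a), the algorithm of [15] solves top-$k$ MR search in time $(\Delta/gap_k)^{1+o(1)}$ for unit weights and maximum degree $\Delta$. This can be smaller than our bound. These results depend on an absolute threshold and do not cover heat-kernel weights.

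**Linear System Solvers.** Nearly-linear-time solvers [17] apply to MR but read the whole graph. So do the entrywise solvers of [18, 19]. Our decreasing level, and our freezing of entries that are already accurate, follow the threshold decay framework of Ghadiri, Nguyen, and Yang [18]. An inequality like Lemma 1(c) is used in [19].

What is new here is the use of a variance bound summed over all targets (Lemma 2), a search that pushes only from certified answer nodes, and the lower bound.

## 4 FIRST ALGORITHM: TWOWAY

Our first algorithm estimates all entries of $z=Mr$ for a vector $r\ge0$. It is given a number $H>0$ such that

$$z(u)\le H\quad\text{whenever } r(u)>0. \tag{1}$$

**Challenge.** By Lemma 1(a), a walk from $u$ that stops at $v$ must be weighted by $\sqrt{c_u/c_v}$. This factor is unbounded, and we do not know in advance which nodes have large scores.

### 4.1 Overview

*TwoWay* uses forward walks from $r$ to find the relevant nodes, and backward walks from those nodes to measure their scores. Define

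$$R=\|r\|_1,\qquad f(v)=\sum_ur(u)\Pi(u,v).$$

A forward walk, whose start is drawn from $r/R$, stops at $v$ with probability $f(v)/R$. For a backward walk $X_0=v,X_1,\dots,X_\nu$, define

$$Z_v=\lambda\sum_{t=0}^{\nu}\sqrt{c_v/c_{X_t}}\;r(X_t).$$

The next lemma shows that the forward probability controls the backward variance. Its proof is an instance of Kac's moment formula [20].

LEMMA 2. *Under (1), $E[Z_v]=z(v)$ and $E[Z_v^2]\le2Hf(v)$. In particular, $z(v)^2\le2Hf(v)$.*

PROOF. Counting expected visits gives $E[Z_v]=\sum_u\Pi(v,u)\sqrt{c_v/c_u}\,r(u)=z(v)$.

Let $a_t$ be the $t$-th term of $Z_v$, including the factor $\lambda$. Then $Z_v^2\le2\sum_ta_t\sum_{s\ge t}a_s$. Given that the walk is at $u$ at time $t$, the inner sum has expectation $\sqrt{c_v/c_u}\,z(u)$. Hence

$$E[Z_v^2]\le2\sum_u\Pi(v,u)\frac{c_v}{c_u}r(u)z(u)=2\sum_u\Pi(u,v)r(u)z(u)\le2Hf(v).\qquad\square$$

Since $\sum_vf(v)=R$, the variances of all nodes together are at most $2HR$, whatever the weights are.

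### 4.2 Implementation Details of TwoWay

Algorithm 1 gives each candidate a number of backward walks proportional to its forward count. It combines them by the standard median of means.

**ALGORITHM 1:** TwoWay$(r,H,\delta,p)$

1. If $R\le\delta H$, return the zero vector.
2. Set $b\leftarrow2R/(\delta^2H)$, $\ell\leftarrow\lceil8\ln(5b/p)\rceil$ and $N\leftarrow\lceil b\ell\rceil$.
3. Simulate $N$ forward walks. Let $n_v$ be the number that stop at $v$.
4. For each *candidate* $v$, meaning $n_v\ge\ell/2$, simulate $\ell$ groups of $\lceil8n_v/\ell\rceil$ new walks from $v$. Let $\hat z(v)$ be the median of the $\ell$ group averages of $Z_v$.
5. Return the sparse vector $\hat z$, which is zero at all other nodes.

### 4.3 Theoretical Analysis

THEOREM 1. *Let $\delta,p\in(0,1)$ and assume (1). With probability at least $1-p$, TwoWay returns $\hat z$ with $\|\hat z-z\|_\infty\le\delta H$. It simulates no walk if $R\le\delta H$, and otherwise*

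$$O\!\left(\frac{R}{\delta^2H}\ln\frac{2R}{\delta^2Hp}\right)\ \text{walks}.$$

PROOF. The case $R\le\delta H$ follows from Lemma 1(b). Otherwise $b>2$. A candidate uses at most $8n_v+\ell\le10n_v$ walks, so the total is at most $11N$.

Put $\tau=R/b=\delta^2H/2$, and call $v$ *heavy* if $f(v)\ge\tau$. There are at most $b$ heavy nodes, and each has $E[n_v]\ge\ell f(v)/\tau\ge\ell$. By the Chernoff bound, except with probability $be^{-\ell/8}$, every heavy node has $n_v\ge\ell f(v)/(2\tau)$. Condition on forward walks with this property.

Every heavy node is now a candidate. A non-candidate therefore has $z(v)^2\le2Hf(v)<\delta^2H^2$, and the estimate zero is accurate.

Every candidate has $f(v)\le2\tau n_v/\ell$. For heavy nodes this is the event above, and for the others it follows from $2n_v/\ell\ge1$. By Lemma 2, each group average has variance at most $\delta^2H^2/4$. By Chebyshev's inequality, it errs by more than $\delta H$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\ell/8}$.

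There are at most $2N/\ell\le4b$ candidates. The total failure probability is thus at most $5be^{-\ell/8}\le p$. □

With $r=e_q$ and $H=1$, Theorem 1 estimates all MR scores within $\delta$ from $O(\delta^{-2}\log(2/(\delta p)))$ walks. The next section removes the dependence on an absolute error.

## 5 EFFICIENT TOP-K SEARCH ALGORITHM: LEVELMR

### 5.1 Overview

*LevelMR* maintains a set $S$ of nodes certified to be in $V_k$, and a *level* $H$ that bounds every score outside $S$. Each round pushes the residue out of $S$, calls *TwoWay* to find the outside nodes whose scores are close to $H$, and halves $H$.

Only nodes of $S$ push. The outside residue therefore lies on at most $\mu$ nodes, each holding at most $H/\lambda$. The ratio $R/H$ in Theorem 1 is then at most $\mu/\lambda$ at every scale. To keep the cost independent of the number of scales, we retire nodes of $S$ once their scores are accurate and skip scales at which nothing happens.

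### 5.2 Local Search

We keep a reserve vector $\pi$ and a residue vector $r$, initially $0$ and $e_q$. The set $S$ is the disjoint union of the *active* nodes $U$ and the *retired* nodes $F$. Let $r_U$, $r_F$ and $r_{out}$ be the restrictions of $r$ to $U$, $F$ and $V\setminus S$, extended by zero. From now on,

$$R=\|r_{out}\|_1,\qquad z=Mr_{out}.$$

A *sweep* pushes from all active nodes simultaneously:

$$\pi\leftarrow\pi+\lambda r_U,\qquad r\leftarrow r-r_U+\alpha Wr_U.$$

It costs $O(\sum_{u\in U}d(u))$. Since $\|W\|_2\le1$, it multiplies $\|r_U\|_2$ by at most $\alpha$. Since $M=\lambda I+\alpha MW$, it preserves

$$x=\pi+Mr,\qquad \pi\ge0,\quad r\ge0. \tag{2}$$

The reserve $\pi$ never decreases and is zero outside $S$. By (2) and Lemma 1(b), $\lambda r\le x$.

### 5.3 LevelMR

**ALGORITHM 2:** LevelMR$(q,k,\epsilon,p)$

1. Set $\delta\leftarrow\epsilon/32$, $\pi\leftarrow0$, $r\leftarrow e_q$, $U\leftarrow\emptyset$, $F\leftarrow\emptyset$ and $H\leftarrow1$.
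2. For rounds $j=1,2,\dots$, repeat Lines 3–9.
3. If $U=\emptyset$, set $H\leftarrow\min\{H,2R\}$.
4. While $\|r_U\|_2>\delta H$, perform a sweep.
5. Move from $U$ to $F$ every $u$ with $R+\delta H\le\lambda\delta\,\pi(u)/k$.
6. Set $\hat z\leftarrow$ TwoWay$(r_{out},H,1/32,p/(4j^2))$.
7. Set $T\leftarrow\{v\notin S:\hat z(v)\ge3H/16\}$.
8. If $|S|+|T|\ge k$, return $\hat x=\pi+{}$TwoWay$(r_{out},H,\delta,p/4)$.
9. Add to $U$ every $v\in T$ with $\hat z(v)\ge3H/8$, and set $H\leftarrow H/2$.

We assume $\epsilon,p\in(0,1/2]$, so $\delta\le1/64$. Line 8 ensures that $|S|<k$ at all times.

### 5.4 Correctness of LevelMR

Residue that reaches a retired node is never pushed again. We first show that ignoring it causes only a small *relative* error at every node. This lemma is deterministic.

LEMMA 3. *At all times, $Mr_F\le\delta x$. Consequently:*

(a) *between the end of Line 4 and the start of Line 9, every node $v$ satisfies*
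$$0\le x(v)-\pi(v)-z(v)\le\delta H+\delta x(v);$$

(b) *whenever $U=\emptyset$, every $v\notin S$ satisfies $x(v)\le2R$. In particular, $R>0$.*

PROOF. Fix $u\in F$. Consider the start of Line 5 in the round that retires $u$. Let $r^0$ be the residue at that time, and let $g$ be its restriction to the nodes already retired. Then $g(u)=0$.

At any later time $r\ge g$, because retired nodes do not push. Also $Mr\le Mr^0$ by (2). With $R$, $H$ and $\pi$ taken at the time of retirement, Lemma 1(b) gives

$$\lambda r(u)\le(M(r-g))(u)\le(M(r^0-g))(u)\le\delta H+R\le\frac{\lambda\delta\,\pi(u)}k\le\frac{\lambda\delta\,x(u)}k.$$

By Lemma 1(c) and $|F|<k$,

$$(Mr_F)(v)\le\frac\delta k\sum_{u\in F}x(u)M(u,v)\le\delta x(v).$$

By (2), $x-\pi-z=Mr_U+Mr_F$. This gives (a), since $\|Mr_U\|_\infty\le\|r_U\|_2\le\delta H$. If $U=\emptyset$ and $v\notin S$, it gives $x(v)\le R+\delta x(v)$. This proves (b), since some node outside $S$ has score at least $x_k>0$. □

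Call a run *good* if every call of *TwoWay* has the accuracy stated in Theorem 1.

LEMMA 4. *A run is good with probability at least $1-3p/4$. Throughout a good run,*

$$x(v)>x_k\ \ (v\in S),\qquad x(v)\le H\ \ (v\notin S). \tag{3}$$

*A node that joins $S$ at level $H$ has score at least $H/4$. The run terminates, and its output satisfies*

$$|\hat x(v)-x(v)|\le\epsilon\max\{x(v),x_k\}\quad\text{for all }v\in V. \tag{4}$$

PROOF. We argue by induction, assuming that all calls so far were accurate. Initially (3) holds because $\|x\|_\infty\le1$. Line 3 preserves it by Lemma 3(b).

Since $z\le x$, (3) implies (1) for $r_{out}$, so Theorem 1 applies to the next call. The probability that some call is the first to fail is therefore at most $\sum_jp/(4j^2)+p/4\le3p/4$.

For $v\notin S$, Lemma 3(a) shows that the estimate in Line 6 satisfies

$$|\hat z(v)-x(v)|\le H/32+2\delta H\le H/16.$$

Thus $T$ contains every outside node with score at least $H/4$, and every node of $T$ has score at least $H/8$.

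Suppose that $|S|+|T|<k$. Then fewer than $k$ nodes have score at least $H/4$, so $x_k<H/4$. The nodes added in Line 9 have score at least $5H/16>x_k$. The remaining outside nodes have score below $7H/16<H/2$. Hence (3) is preserved. Since (3) and $|S|<k$ force $H\ge x_k$, this case occurs only finitely often.

Suppose that $|S|+|T|\ge k$. Then $x_k\ge H/8$, since otherwise all nodes of $S\cup T$ would have scores above $x_k$. By Lemma 3(a) and the accuracy of the last call,

$$|\hat x(v)-x(v)|\le2\delta H+\delta x(v)\le17\delta\max\{x(v),x_k\}.\qquad\square$$

### 5.5 Time Complexity Analysis

Put $\Lambda=\lceil\log_2(16\mu k/(\lambda^2\delta))\rceil$. Since $k\le\mu$, we have $\Lambda=O(\ln(\mu/(\lambda\epsilon)))$.

LEMMA 5. *In a good run:*

(a) *at most $\mu$ nodes ever hold residue, and the sum of $R/H$ over all executions of Line 6 is at most $2\mu/\lambda$;*

(b) *each node is active at the start of at most $\Lambda$ rounds;*

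(c) *there are $O(k\Lambda)$ rounds;*

(d) *each round performs $O(\Lambda/\lambda)$ sweeps.*

PROOF. (a) Let $B$ consist of $q$ and the neighbours of all nodes with score above $x_k$. These nodes form a proper subset of $V_k$, so $|B|\le\mu$. By (3), only nodes of $B$ ever hold residue. Hence

$$R\le\frac1\lambda\sum_{u\in B\setminus S}x(u)\le\frac{\mu H}\lambda. \tag{5}$$

Fix $u\in B$. While $u\notin S$, the ratio $x(u)/H$ is at most 1, and it at least doubles from one round to the next. Its sum over these rounds is at most 2. Summing the first inequality of (5) proves (a).

(b) Suppose that $u$ is still active $\Lambda$ rounds after joining $S$. By Lemma 4, $H\le2^{2-\Lambda}x(u)$ in that round. By (5),

$$R+\delta H\le\frac{2\mu H}\lambda\le\frac{\lambda\delta\,x(u)}{2k}.$$

Since $z(u)\le R$, Lemma 3(a) gives $\pi(u)\ge(1-\delta)x(u)-(R+\delta H)\ge x(u)/2$ after Line 4. So Line 5 retires $u$.

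(c) By (b), at most $k\Lambda$ rounds start with $U\ne\emptyset$. In any other round, $H\le2R$ after Line 3. By (5), some $u\notin S$ then has $x(u)\ge\lambda H/(2\mu)$. By (3), the level cannot fall below $x(u)$ while $u\notin S$. So within $\Lambda$ rounds, either $S$ grows or the algorithm stops. The set $S$ grows fewer than $k$ times, which proves (c).

(d) If a round starts with $U\ne\emptyset$, the previous level was $2H$. The residue on the previously active nodes has norm at most $2\delta H$. Each new active node has residue at most $x(u)/\lambda\le2H/\lambda$. So $\|r_U\|_2\le4kH/\lambda$, and $\lceil\lambda^{-1}\ln(4k/(\lambda\delta))\rceil$ sweeps suffice. □

THEOREM 2. *Let $\epsilon,p\in(0,1/2]$. With probability at least $1-p$, LevelMR returns a sparse vector satisfying (4), in time*

$$O\!\left(\frac{\mu}{\lambda}\Big(\frac1{\lambda\epsilon^2}+\ln\mu\Big)\ln\frac{\mu}{\lambda\epsilon p}\right).$$

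PROOF. Write $L=\ln(\mu/(\lambda\epsilon p))$ and consider a good run. Lemma 4 gives (4).

*Sweeps.* Store $r_{out}$ in a balanced tree with subtree sums. It has at most $\mu$ entries, provides $R$, and supports updates and draws from $r_{out}/R$ in time $O(1+\ln\mu)$. Update it once at the end of Line 4, and whenever a node joins $S$. Apart from *TwoWay*, each round that starts with $u$ active spends $O(d(u)(\Lambda/\lambda+\ln\mu))$ time on $u$. By Lemma 5(b)–(d), the total is $O(\mu\Lambda^2/\lambda)$. This is within the claimed bound, because $\Lambda=O(L)$ and $\Lambda=O(\ln\mu+1/(\lambda\epsilon))$.

*Number of walks.* By Lemma 5(c), $\ln j=O(L)$ in every round. By Theorem 1 and Lemma 5(a), all executions of Line 6 together use $O(\mu L/\lambda)$ walks. Drawing their starts costs $O(\mu L(1+\ln\mu)/\lambda)$.

By (5), Line 8 uses $O(\mu L/(\lambda\epsilon^2))$ walks. For this call, build an alias table for $r_{out}$ in time $O(\mu)$, so that each draw takes constant time.

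*Length of walks.* The number of walks in a good run is thus at most a deterministic bound $N^*=\Theta(\mu L/(\lambda\epsilon^2))$. We may take $N^*\ge4\ln(4/p)$. The stopping decisions form one sequence of independent coins with success probability $\lambda$. By the Chernoff bound, the first $\lceil2N^*/\lambda\rceil$ coins contain at least $N^*$ successes, except with probability $e^{-N^*/4}\le p/4$. So the walks take $O(\mu L/(\lambda^2\epsilon^2))$ steps in total. Counting and median selection take time linear in the number of walks. □

Guarantee (4) also controls the ranking. For $i\le k$, the $i$-th largest estimate is at least $(1-\epsilon)x_i$. The node that has this estimate therefore has score at least $(1-2\epsilon)x_i$.

### 5.6 LevelMR+

For $i=1,2,\dots$, *LevelMR+* runs *LevelMR* with $\epsilon=2^{-i}$ and failure probability $p/(2i^2)$. Let $\hat x_k$ and $\hat x_{k+1}$ be the $k$-th and $(k+1)$-th largest estimates. If

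$$\hat x_{k+1}<(1-2\epsilon)\hat x_k,$$

it stops and returns the $k$ nodes with the largest estimates.

THEOREM 3. *Let $\eta>0$ and $p\in(0,1/2]$. With probability at least $1-p$, LevelMR+ returns $V_k$ in time*

$$O\!\left(\frac{\mu}{\lambda}\Big(\frac1{\lambda\eta^2}+\ln\mu\,\ln\frac2\eta\Big)\ln\frac{\mu}{\lambda\eta p}\right).$$

PROOF. With probability at least $1-p$, all runs satisfy Theorem 2. Then (4) gives

$$(1-\epsilon)x_k\le\hat x_k\le(1+\epsilon)x_k,\qquad \hat x_{k+1}\le(1-\eta+\epsilon)x_k.$$

Every $v\in V_k$ has $\hat x(v)\ge(1-\epsilon)x_k\ge(1-2\epsilon)\hat x_k$. If the test passes, all these estimates exceed $\hat x_{k+1}$, so the output is $V_k$.

Since $(1-2\epsilon)\hat x_k\ge(1-3\epsilon)x_k$, the test passes once $\epsilon<\eta/4$. Hence there are $O(\ln(2/\eta))$ runs, all with $\epsilon\ge\eta/8$. Summing the bounds of Theorem 2 completes the proof, since the terms $1/\epsilon^2$ form a geometric series. □

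When $\mu$ is very large or $\eta$ is very small, power iteration may be faster. Its error after $t$ iterations is at most $\alpha^t$, so it can certify its own answer. Interleaving it with *LevelMR+* achieves the smaller of the two bounds in Table 1.

## 6 LOWER BOUND

A *probe* at a node reveals that node's entire rows of $A$ and $W$. Each graph operation of Section 2 can be simulated by one probe. An algorithm may probe any node, but it does not see the feature vectors.

THEOREM 4. *There are absolute constants $c_0,C_0>0$ with the following property. Let $\alpha\in[0.99,1)$, $k\ge3$, $\mu\ge2k^2$, $0<\eta\le1/500$ and $0<p\le1/16$. Put*

$$Q=\frac{\mu\ln(1/p)}{\lambda^2\eta^2},$$

*and let $n\ge C_0Q$. There is a family of heat-kernel $k$-NN graphs on $n$ points of $\mathbb R^n$, each with answer volume at most $\mu$ and relative gap at least $\eta$, that is hard in the following sense. No algorithm returns $V_k$ within $c_0Q$ probes, with probability at least $1-p$, on every graph of the family.*

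The graphs hide the $k$-th answer among $\Theta(\mu/\lambda)$ competitors. The score of each competitor depends on a long bit string of density about $\lambda$. Testing one string takes about $\ln(1/p)/(\lambda\eta^2)$ probes.

### 6.1 Construction

The following symbols are local to this section. Let $\kappa=\lambda/\alpha\le1/99$, and set

$$s=\lfloor\mu/2\rfloor,\qquad t=\Big\lfloor\frac1{24\kappa}\Big\rfloor,\qquad K=st,\qquad \ell=\Big\lfloor\frac{\ln(1/p)}{10^6\kappa\eta^2}\Big\rfloor,$$

$$N=16\ell+\Big\lceil\frac1{\kappa\eta}\Big\rceil,\qquad w=\frac1{2N},\qquad m_0=\lfloor\kappa N\rfloor,\qquad m_1=m_0-\lceil100\eta\kappa N\rceil.$$

Then $K\ge36$ and $\ell\ge1$. Both $K\ell$ and $KN$ are $\Theta(Q)$. Since $\eta\kappa N\ge1$ and $\eta\le1/500$,

$$m_1\ge\kappa N/2,\qquad 100\eta\kappa N\le m_0-m_1\le101\eta\kappa N. \tag{6}$$

Let $\omega>0$ be smaller than every other weight below. Its value is fixed in Lemma 6.

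- The query $q$ is joined to $k-2$ leaves with weight $16$, and to $s$ *relays* with weight $24\kappa$.
- Each relay has $t$ *arms*. An arm has a *head*, which is joined to the relay with weight $12\kappa$, to a leaf with weight $3$, and to a *hub* with weight $1$.
- Each hub has $N$ *sites*. A site has four nodes $a,a',b,b'$ and carries one bit. The hub is joined to $a$ and $a'$ with weight $w$. The other edges of the site have these weights:

| Bit | $aa'$ | $ab$ and $a'b'$ | $bb'$ |
|---|---|---|---|
| 0 | $w$ | $\omega$ | $w/\kappa$ |
| 1 | $\omega$ | $w$ | $w/\kappa-w+\omega$ |

Add a clique on $k+1$ new nodes with unit weights, and then enough further nodes to reach $n$. This is possible when $C_0$ is large. Join each node outside the clique that has degree $d<k$ to $k-d$ clique nodes with weight $\omega$.

In a member of the family, one *special* arm has exactly $m_1$ ones and every other arm has exactly $m_0$ ones. The edge set and all the values $c_v$ are independent of the bits. So a probe reveals at most one bit, namely that of the site containing the probed node.

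LEMMA 6. *For sufficiently small $\omega$, every member of the family is a heat-kernel $k$-NN graph, up to a common scaling of the weights. Its top-$k$ set consists of $q$, the $k-2$ leaves of $q$, and the special head. This set has volume at most $\mu$, and the relative gap exceeds $\eta$.*

PROOF. *Scores.* As $\omega\to0$, the matrix $W$ converges and the nodes added in the last step decouple from the others. The family is finite, so it suffices to prove the claims about scores, with strict inequalities, for $\omega=0$ and without those nodes.

Put $y=C^{-1/2}x$. Then $((C-A)+\kappa C)y$ is a positive multiple of $e_q$. Thus $y$ is the potential of an electrical network with conductances $A_{uv}$, in which each node $v$ is also joined to ground with conductance $\kappa c_v$. The score of $v$ is $\sqrt{c_v}\,y(v)$.

By symmetry, the edges $aa'$ and $bb'$ carry no current. Without them the component of $q$ is a tree, and potentials decrease away from $q$. Nodes outside this component have score zero.

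Let $\phi(\gamma)=\gamma/(1+\gamma)$. Seen from its hub, a site with bit $i$ has conductance $2w\beta_i$ to ground, where

$$\beta_0=\phi(2\kappa),\qquad\beta_1=\phi(2\kappa+1/2).$$

We have $\beta_0\le2\kappa$ and $0.31\le\beta_1-\beta_0\le1/2$. In an arm with $\rho N$ ones, the conductance from the head to ground, excluding the edge to the relay, is

$$\Gamma(\rho)=\kappa(4+12\kappa)+3\phi(\kappa)+\phi\big(2\kappa+\beta_0+\rho(\beta_1-\beta_0)\big).$$

For $0\le\rho\le\kappa$, the last argument of $\phi$ is at most $4.5\kappa$. Hence

$$\Gamma(\rho)\le12\kappa,\qquad \Gamma'(\rho)\ge\frac{0.31}{(1+4.5\kappa)^2}\ge\frac14.$$

The potential of a head is that of its relay times $12\kappa/(12\kappa+\Gamma)$, a factor of at least $1/2$. The special relay has the smallest conductance to ground, so it has the largest potential among the relays. By (6), the ratio of the score of any other head to that of the special head is at most

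$$\frac{12\kappa+\Gamma(m_1/N)}{12\kappa+\Gamma(m_0/N)}\le1-\frac{25\eta\kappa}{24\kappa}<1-\eta.$$

A head has $c_v\ge4$. Every other node of its arm has $c_v\le3$ and a smaller potential. Its relay has $c_v=24\kappa+12\kappa t\le3/4$ and at most twice its potential. All these nodes therefore have at most $\sqrt3/2<1-\eta$ times the score of that head.

Finally, $q$ and its leaves have $c_v\ge16$ and potential at least $\alpha y(q)$. Their scores exceed $3.9\,y(q)$, while every head has score below $2.1\,y(q)$. This proves the claims about scores.

*Volume.* For $\omega>0$, the top-$k$ set has volume $(s+k-2)+(k-1)k\le\mu$.

*Realization.* Every node has degree at least $k$. Every edge is among the $k$ heaviest at one of its endpoints, however ties are broken. Indeed, a clique edge has this property, and an edge from $q$ to a relay is the heaviest at the relay. Every other edge has an endpoint of degree exactly $k$.

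Let $A_{\max}$ be the largest weight. For a small $\zeta>0$, prescribe the squared distance $2+\zeta\ln(A_{\max}/A_{uv})$ for each edge, and $2+\zeta(1+\ln(A_{\max}/\omega))$ for each non-edge. Consider the matrix with unit diagonal and off-diagonal entries equal to one minus half these values. It is diagonally dominant for small $\zeta$, so it is the Gram matrix of unit vectors in $\mathbb R^n$ with the prescribed distances.

The $k$-NN graph of these vectors is our graph. With $2\sigma^2=\zeta$, its heat-kernel weights are a common multiple of $A$, which leaves $W$ unchanged. □

### 6.2 Theoretical Analysis

We use the change-of-measure argument familiar from best-arm identification [21].

PROOF OF THEOREM 4. Suppose that an algorithm succeeds within $K\ell/8$ probes, with probability at least $1-p$, on every member of the family. Stop it if it attempts more probes.

Let $P_0$ be the distribution of its run when *every* arm has $m_0$ ones, placed uniformly and independently. Let $V^{(i)}$ be the correct answer when arm $i$ is special, and let $Y_i$ be the number of distinct sites of arm $i$ that are probed. Then

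$$\sum_{i=1}^K\big(P_0(Y_i\ge\ell)+P_0(\text{output}=V^{(i)})\big)\le K/8+1\le K/4.$$

Fix an arm $i$ whose summand is at most $1/4$. Let $P_1$ be the distribution obtained by giving this arm $m_1$ uniformly placed ones instead.

Whichever sites the algorithm chooses, the new bits it sees in arm $i$ are draws without replacement. Generate this sequence in advance. Truncate it as soon as it has $\ell$ draws or at least $m_1/2$ ones.

Let $\mathcal E$ be the event that $Y_i<\ell$, that fewer than $m_1/2$ ones are seen in arm $i$, and that the algorithm does not output $V^{(i)}$. This event is determined by the truncated sequence, the other arms, and the coins of the algorithm.

By Markov's inequality and (6), under $P_0$ the first $\ell$ draws contain at least $m_1/2$ ones with probability at most $2\ell\kappa/m_1\le4\ell/N\le1/4$. Hence $P_0(\mathcal E)\ge1/2$. Correctness gives $P_1(\mathcal E)\le p$.

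Let $D$ be the Kullback–Leibler divergence of the truncated sequence under $P_0$ from that under $P_1$. The other arms and the coins are independent of this sequence and have the same law in both cases. The data processing inequality gives

$$D\ge P_0(\mathcal E)\ln\frac1{P_1(\mathcal E)}-\ln2\ge\frac14\ln\frac1p. \tag{7}$$

On the other hand, consider a draw that follows $h<\ell$ draws containing $j<m_1/2$ ones. It is a one with probability $\theta_0=(m_0-j)/(N-h)$ under $P_0$, and $\theta_1=(m_1-j)/(N-h)\le1/2$ under $P_1$. By (6), its conditional divergence is at most

$$\frac{(\theta_0-\theta_1)^2}{\theta_1(1-\theta_1)}\le\frac{2(m_0-m_1)^2}{(N-h)(m_1-j)}\le\frac{2(101\eta\kappa N)^2}{(N/2)(\kappa N/4)}\le2\cdot10^5\kappa\eta^2.$$

The chain rule gives $D\le2\cdot10^5\kappa\eta^2\ell\le\frac15\ln(1/p)$, which contradicts (7). Since $K\ell=\Theta(Q)$, the theorem follows. □

Theorem 4 has three consequences, each within its parameter range.

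1. For $p=1/n$ and $\ln\mu\ln(2/\eta)=O(1/(\lambda\eta^2))$, Theorems 3 and 4 give the complexity $\Theta(\mu\log n/(\lambda^2\eta^2))$.
2. Guarantee (4) with $\epsilon=\eta/3$ identifies $V_k$. So Theorem 2 is also optimal up to logarithmic factors.
3. If $n\ge C_0\mu\ln16/(\lambda^2\eta^2)$, choose $p$ so that $C_0Q=n$. This shows that every deterministic algorithm needs $\Omega(n)$ probes, so randomization is necessary.

## 7 CONCLUSION

Top-$k$ MR search can be solved in time governed by the volume of the answer, the relative gap and $\alpha$, for arbitrary edge weights. In the range of Theorem 4, the bound $\tilde O(\mu/((1-\alpha)^2\eta^2))$ is optimal up to logarithmic factors. The hard instances use high-dimensional points and high-degree nodes outside the answer, so better bounds may hold for bounded dimension or bounded maximum degree. Our analysis counts real operations and does not address bit complexity.
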